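# High Dimensional Bayesian Optimization with a Dimension-Free Regret Gap for All Product and Matérn Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Dimension dropout makes Bayesian optimization affordable by searching only $d$ of the $D$ dimensions at a time, but its regret bound keeps a gap proportional to $D-d$. We determine the smallest gap that this amount of computation can buy. A surrogate of unit RKHS norm can be maximized globally to within $O(1/\sqrt d)$, whatever the value of $D$, in $2^{\tilde O(d)}$ times polynomial time. This holds for every product kernel, without smoothness or stationarity, and for Matérn and other radial kernels with arbitrary lengthscales. Under Gap-ETH the rate is optimal up to logarithms for each of these radial kernels. For every product kernel we obtain a complete optimizer whose number of noisy evaluations is polynomial in the number needed with unlimited computation. The method also finds the closest product state to a matrix product state in time $\mathrm{poly}(D)\,2^{\tilde O(1/\epsilon^2)}$, improving on $(D/\epsilon)^{O(1/\epsilon^2)}$.

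## 1 Introduction

The recipe for an alloy combines many concentrations with discrete choices about processing. There is often no reason to think that only a few of these variables matter, or that they act separately. Bayesian optimization (BO) then faces two costs. Experiments are needed to learn a surrogate, and computation is needed to search it. The first cost is set by the kernel, and it can be moderate in high dimensions when lengthscales grow like $\sqrt D$ [Hvarfner *et al.*, 2024]. The cost of a global search on a grid is exponential in $D$ regardless.

One remedy is to assume a low-dimensional subspace [Wang *et al.*, 2013] or an additive decomposition [Kandasamy *et al.*, 2015]. Li *et al.* [2017] assume neither. They search $d$ random variables and fill in the rest, at a cost exponential only in $d$. Their bound on the average regret, stated under a Gaussian process prior, tends to a gap $2L(D-d)$, where $L$ bounds the partial derivatives. Later subspace methods converge globally, but slowly [Kirschner *et al.*, 2019]. For example, the bound of Tran-The *et al.* [2020] for $M$ random subspaces decays like $M^{-1/(D-d)}$. These results leave open whether a search of fixed dimension can give a gap that stays small as $D$ grows.

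The closest work concerns tensors. For tensors of fixed order, approximation schemes with error relative to the Frobenius norm are classical [Frieze and Kannan, 1999; de la Vega *et al.*, 2005]. For order $D$, Bakshi *et al.* [2025] find the closest product state in time $D^{\mathrm{poly}(1/\epsilon)}$ by sweeping through the sites with a list of candidates. Bernasconi and Malavolta [2026] use spectral truncation for related tensor norms. Cedillo Vayson de Pradenne and Cotler [2026] compress a matrix product state to rank $O(1/\epsilon^2)$ and then optimize in time $(D/\epsilon)^{O(1/\epsilon^2)}$. We use their compression lemma. In their bound, as in that of Bakshi *et al.*, the exponent of $D$ grows with the accuracy. Matérn kernels, which are not products, fall outside this framework.

We describe the effect of the fixed variables on the dropped ones by a vector in $\mathbb R^d$, and we search over that vector. Rounding it after every variable would require a grid of width $\epsilon/D$. Our main step is to fill in long blocks at once, using only one-variable changes to a copied reference point. A potential function then pays for all rounding errors on a grid that does not depend on $D$. With $d\approx\epsilon^{-2}$, our contributions are:

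- Global maximization to error $\epsilon$ in polynomial time multiplied by $2^{\tilde O(1/\epsilon^2)}$, for all product kernels (Theorem 6) and for radial kernels including Matérn (Theorem 8);
- Efficient designs that turn this into a regret guarantee, measured against algorithms with unlimited computation (Theorem 11);
- A conditional lower bound that rules out $2^{o(1/\epsilon^2)}$ for every radial kernel, however smooth (Theorem 12).

## 2 Formulation

**Preliminaries** All kernels satisfy $k(x,x)=1$. A function in the reproducing kernel Hilbert space (RKHS) is $f(x)=\langle F,\phi(x)\rangle$, where $\|\phi(x)\|=1$ and $\|f\|_k=\|F\|$. The objective has norm at most one, and each evaluation adds independent $\mathcal N(0,1)$ noise. The simple regret of a recommendation $\hat x$ is $\max f-f(\hat x)$. We consider two families of kernels.

- A **product kernel** is $k(x,y)=\prod_{i=1}^Dk_i(x_i,y_i)$, where the $k_i$ are arbitrary real positive semidefinite kernels with unit diagonal. They may differ and may take negative values.
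- A **radial kernel** is $k(x,y)=\kappa(\rho(x,y))$, where $\kappa(r)=\int e^{-\lambda r}d\nu(\lambda)$ for a probability measure $\nu$ on $(0,\infty)$. Here $\rho=\sum_i\rho_i(x_i,y_i)$, and each $\rho_i$ is a squared Euclidean distance under some embedding, such as $(x_i-y_i)^2/\ell_i^2$. Each $k_\lambda=e^{-\lambda\rho}$ is a product kernel.

We optimize over a grid $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_D$ with $|\mathcal X_i|\le m$. A continuous box is replaced by a grid within feature distance $\epsilon$ of all its points, which lowers the maximum by at most $\epsilon$. For the usual radial kernels on $[0,1]^D$ with lengthscales at least $\ell$, it suffices to take $m=\lceil\sqrt D/\ell\rceil\,\mathrm{poly}(1/\epsilon)$.

An *expansion* is a function $\sum_{j\le n}\alpha_jk(x^j,\cdot)$, such as a posterior mean, given by its coefficients and centres. We include the centres in the grid. Our upper bounds count real arithmetic operations, with kernel values, quantiles of $\nu$ and eigendecompositions available at polynomial cost. The notation $\tilde O$ hides powers of $\log(1/\epsilon)$.

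For a product kernel, $\phi(x)=\bigotimes_i\phi_i(x_i)$ with unit vectors $\phi_i(x_i)\in H_i=\mathbb R^m$. Let $u\in H_{>t}=H_{t+1}\otimes\dots\otimes H_D$, and let $x$ assign values to a block $I=\{t+1,\dots,t'\}$. We write $u[x]\in H_{>t'}$ for the contraction of $u$ with $\phi(x)=\bigotimes_{i\in I}\phi_i(x_i)$. The *loss*
$$\Delta(u,x)=\|u\|^2-\|u[x]\|^2$$
is the squared distance from $u$ to the subspace $\phi(x)\otimes H_{>t'}$. For a prefix $p=(x_1,\dots,x_t)$, the *slice* $F[p]$ represents $f$ as a function of the dropped variables.

**Dropout Algorithm** To prepare for radial kernels, we maximize a sum $f=\sum_{a=1}^K\langle F^a,\phi^a(\cdot)\rangle$ with $\sum_a\|F^a\|\le1$, where each component has its own product kernel. For $0<\epsilon\le1/2$ set
$$d=\lceil\epsilon^{-2}\rceil,\quad \tau=\frac\epsilon K,\quad \omega=\Big(\frac{\epsilon^3}{720K^4}\Big)^2,\quad E=\frac{\tau^2\omega}{36K},\quad \zeta=\omega^{3/2}.$$
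These choices give $20K\zeta=\epsilon E$. The algorithm has three ingredients.

- **Summarize.** Replace $F^a$ by the tensor $\hat F^a$ of Lemma 2, whose slices at position $t$ lie in a space $U^a_t$ of dimension at most $d$. For a prefix $p$ write $u^a=\hat F^a[p]$, and call $A=\{a:\|u^a\|\ge\tau\}$ its *live set*. The *key* of $p$ consists of $A$ and, for each $a\in A$, the cell containing $u^a$ in a cubic grid on $U_t^a$ with cell diameter $\zeta$.

- **Copy.** Given a block $I$ following $p$, build a *reference* $z^a$ for each $a\in A$ from left to right. Each $z_i^a\in\mathcal X_i$ maximizes $\|u^a[z^a_{t+1},\dots,z^a_i]\|$. For $\xi\in\mathcal X_i$, let $\chi_i^a(\xi)\in\{\pm1\}$ be the sign of $k_i^a(\xi,z_i^a)$, taken to be $+1$ at zero. Changing variable $i$ to $\xi$ and copying the rest of the block from the reference has the effect and the cost
$$b_i^a(\xi)=\chi_i^a(\xi)\,u^a[\xi,z^a_{-i}]-u^a[z^a],\qquad w_i(\xi)=\sum_{a\in A}\big(1-k_i^a(\xi,z_i^a)^2\big).$$

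- **Fill in.** Given directions $\theta^a\in U^a_{t'}$ and signs $\chi^a$ for $a\in A$, solve
$$\max_x\ \sum_{i\in I}\sum_{a\in A}\langle\theta^a,b_i^a(x_i)\rangle\quad\text{s.t.}\quad\sum_{i\in I}\Big\lfloor\frac{2Dw_i(x_i)}\omega\Big\rfloor\le D,\quad\prod_{i\in I}\chi_i^a(x_i)=\chi^a\ \ (a\in A).\tag{1}$$
This is a rounded knapsack problem. Dynamic programming solves it one variable at a time, with at most $2^K(D+1)$ states.

Each $\theta^a$ ranges over a cubic grid that is a $\zeta$-net of the ball of radius 2 in $U^a_{t'}$.

---

**Algorithm 1** Dropout with a $d$-dimensional summary

1. Compress each $F^a$. Let the list $\mathcal L_0$ contain the empty prefix, and let $\mathcal L_1,\dots,\mathcal L_D$ be empty.
2. **For** $t=0,\dots,D-1$:
   - Prune $\mathcal L_t$ to one prefix per key.
   - For each $p\in\mathcal L_t$, each $t'\in\{t,\dots,D\}$, and all directions and signs, solve (1) if it is feasible.
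   - For each solution $x$: if $t'=D$, add $(p,x)$ to $\mathcal L_D$. Otherwise add $(p,x,\xi)$ to $\mathcal L_{t'+1}$ for every $\xi\in\mathcal X_{t'+1}$.
3. Return the point of $\mathcal L_D$ with the largest value of $f$.

---

To optimize an unknown objective, we sample from the design of Lemma 10 and maximize the resulting posterior mean.

## 3 Theoretical Analysis

We first analyze Algorithm 1, then treat radial kernels, regret and the lower bound. Product kernels need no further assumption. Our upper bounds for radial kernels use the following one, and their constants may depend on $c$.

**Assumption 1.** *For some $c>0$, $\nu([\delta^c,\delta^{-c}])\ge1-\delta$ for all $0<\delta\le1/4$.*

It holds for the squared exponential, Matérn, rational quadratic and power exponential kernels. Their measures $\nu$ are a point mass and the inverse gamma, gamma and one-sided stable laws.

The next lemma is the product-state case of Theorem C.8 of Cedillo Vayson de Pradenne and Cotler [2026]. We include a short proof, which shrinks singular values as in Liberty [2013]. The *cut* $t$ views a tensor as a matrix with rows indexed by $H_1\otimes\dots\otimes H_t$.

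**Lemma 2.** *For every $F$ and $d\ge1$ there is $\hat F$ with $\|\hat F\|\le\|F\|$ and rank at most $d$ at every cut, such that $|\langle F-\hat F,\phi\rangle|\le\|F\|/\sqrt{d+1}$ for every tensor product $\phi$ of unit vectors. If $F$ is given as an expansion or a tensor train, then $\hat F$ can be computed as a tensor train in polynomial time.*

Proof. Put $C_0=\mathrm{Id}$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $C_{t-1}F$ at cut $t$, padded with zeros, and let $l_j$ be the left singular vectors. Define
$$\delta_t=\sigma_{d+1}^2,\qquad L_t=\sum_{j:\,\sigma_j^2>\delta_t}\sqrt{1-\delta_t/\sigma_j^2}\;l_jl_j^\top,\qquad C_t=L_tC_{t-1},$$
where $L_t$ acts on the first $t$ factors. Set $\hat F=C_D^\top C_DF$. Each $L_t$ is a contraction, so $\|\hat F\|\le\|F\|$. The tensor $\hat F$ lies in the range of $C_t^\top$, which acts on the first $t$ factors with rank at most $d$. This gives the rank bound.

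At cut $t$, the matrix $(\mathrm{Id}-L_t^2)^{1/2}C_{t-1}F$ has singular values $\min(\sigma_j,\sqrt{\delta_t})$. Hence $\|C_{t-1}F\|^2-\|C_tF\|^2\ge(d+1)\delta_t$, and $\sum_t\delta_t\le\|F\|^2/(d+1)$. Telescoping gives
$$\langle\phi,F-\hat F\rangle=\sum_t\big\langle(\mathrm{Id}-L_t^2)^{1/2}C_{t-1}\phi,\ (\mathrm{Id}-L_t^2)^{1/2}C_{t-1}F\big\rangle.$$
In term $t$, the first matrix has rank at most one and squared norm $\|C_{t-1}\phi\|^2-\|C_t\phi\|^2$. These squared norms sum to at most one. The second matrix has operator norm at most $\sqrt{\delta_t}$. Cauchy–Schwarz gives the error bound.

The columns of $C_{t-1}F$ at cut $t$ lie in $\mathrm{range}(L_{t-1})\otimes H_t$, of dimension at most $dm$. Their Gram matrix in this space is computable from the input and determines $L_t$. Thus $\langle\hat F,\phi\rangle=\langle C_DF,C_D\phi\rangle$ is an explicit tensor train of rank at most $d$. ∎

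We let $U_t$ be the row space of $\hat F$ at cut $t$. Standard orthogonalization [Oseledets, 2011] gives the slices in orthonormal coordinates. The next two lemmas concern one component, so we omit the index $a$.

**Lemma 3.** *Let $\|u\|\ge\tau$ and $E\le\tau^2/400$. If an assignment $y$ of $I$ has $\Delta(u,y)\le E$, then the reference $z$ satisfies*
$$\Delta(u,z)\le2E,\qquad\sum_{i\in I}\big(1-k_i(y_i,z_i)^2\big)\le18E/\tau^2.$$

Proof. Put $u_t=u$ and $u_i=u_{i-1}[z_i]$. Define nonnegative numbers by
$$r_i^2=\Delta\big(u_i,(y_{i+1},\dots,y_{t'})\big),\qquad e_i^2=\Delta(u_{i-1},y_i),\qquad s_i^2=1-k_i(y_i,z_i)^2.$$
The choice of $z_i$ gives $\Delta(u_{i-1},z_i)\le e_i^2$. We show by induction that
$$r_i^2+\tfrac12\sum_{t<j\le i}e_j^2\le E.\tag{2}$$
This holds for $i=t$. Assume it for $i-1$, so that $e_i^2\le r_{i-1}^2\le E$.

Write $u_{i-1}=\phi_i(y_i)\otimes v+q$ with $v=u_{i-1}[y_i]$. Then $\|q\|=e_i$ and $\|v\|^2\ge\tau^2-3E\ge4\tau^2/9$. Project the $i$-th factor onto $\phi_i(z_i)^\perp$. The projections of $u_{i-1}$ and $q$ each have norm at most $e_i$, so $s_i\|v\|\le2e_i$. Therefore $s_i\le3e_i/\tau$.

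Next, $u_i=k_i(y_i,z_i)\,v+q[z_i]$. Since $q\in\phi_i(y_i)^\perp\otimes H_{>i}$, we have $\|q[z_i]\|\le s_ie_i$. The loss of $v$ along $(y_{i+1},\dots,y_{t'})$ is $r_{i-1}^2-e_i^2$. The square root of a loss is a distance to a subspace, so
$$r_i^2\le\Big(\sqrt{r_{i-1}^2-e_i^2}+\frac{3e_i^2}\tau\Big)^2\le r_{i-1}^2-e_i^2\Big(1-\frac{6\sqrt E}\tau-\frac{9E}{\tau^2}\Big)\le r_{i-1}^2-\frac{e_i^2}2.$$
This proves (2). Hence $\sum_ie_i^2\le2E$, and both claims follow. ∎

**Lemma 4.** *Let $\|u\|\le1$ and $\Delta(u,z)\le\omega\le1/4$. Suppose $\sum_{i\in I}(1-k_i(x_i,z_i)^2)\le\omega$. Put $\chi(x)=\prod_i\chi_i(x_i)$ and $B(x)=\sum_ib_i(x_i)$. Then*
$$\|B(x)\|\le2\omega,\qquad\|\chi(x)\,u[x]-u[z]-B(x)\|\le2\omega^{3/2}.$$

Proof. Write $\chi_i(x_i)\phi_i(x_i)=c_i\phi_i(z_i)+s_in_i$, where $c_i,s_i\ge0$ and $n_i$ is a unit vector orthogonal to $\phi_i(z_i)$. Take $n_i=0$ if $s_i=0$. Then $\sum_i(1-c_i)\le\sum_is_i^2\le\omega$.

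For $S\subseteq I$, let $u_S$ be the contraction of $u$ with $n_i$ for $i\in S$ and with $\phi_i(z_i)$ for $i\in I\setminus S$. Bessel's inequality gives $\sum_{S\ne\emptyset}\|u_S\|^2\le\Delta(u,z)\le\omega$. We have
$$b_i(x_i)=(c_i-1)u_\emptyset+s_iu_{\{i\}},\qquad\chi(x)u[x]=\sum_S\gamma_Su_S,\qquad\gamma_S=\prod_{i\in S}s_i\prod_{i\in I\setminus S}c_i.$$
The first identity and Cauchy–Schwarz give $\|B(x)\|\le2\omega$.

The remainder has three parts. The coefficient of $u_\emptyset$ is $\prod_ic_i-1+\sum_i(1-c_i)$, which lies in $[0,\omega^2/2]$. The singletons contribute at most $\omega\sum_is_i\|u_{\{i\}}\|\le\omega^2$. Finally, $\gamma_S^2$ is the law of a set containing each $i$ independently with probability $s_i^2$. Thus $\sum_{|S|\ge2}\gamma_S^2\le\omega^2/2$, and these sets contribute at most $\omega^{3/2}/\sqrt2$. The total is at most $2\omega^{3/2}$. ∎

The error in Lemma 4 is of order $E^{3/2}$, whereas a block ends only when the loss exceeds $E$. A small reward for lost norm can therefore pay for the error. Fix a maximizer $x^*$ of $f$. For a prefix $p$ of length $t$, with slices $u^a$ and live set $A$, define
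$$\Psi(p)=\sum_{a\in A}\Big(\langle u^a,\phi^a(x^*_{>t})\rangle-\epsilon\|u^a\|^2\Big)+\tau(K-|A|).$$
For $a\notin A$, the term $\tau$ is at least the expression in parentheses. Call a prefix *retained* if it survives pruning or belongs to $\mathcal L_D$.

**Lemma 5.** *Let $p$ be a retained prefix of length $t<D$. Either some longer retained prefix $p'$ has $\Psi(p')\ge\Psi(p)$, or some $p'\in\mathcal L_D$ has $\Psi(p')\ge\Psi(p)-\epsilon$.*

Proof. Choose the longest block $I=\{t+1,\dots,t'\}$, possibly empty, with $\sum_{a\in A}\Delta(u^a,x_I^*)\le E$. Let $M^a$ be contraction with $\phi^a_{t'+1}(x^*_{t'+1})$ if $t'<D$, and the identity otherwise. Let $y^a$ be the feature vector of the coordinates of $x^*$ after $t'+1$, with $y^a=1$ if there are none. Define
$$G(v)=\sum_{a\in A}\big(\langle M^av^a,y^a\rangle-\epsilon\|M^av^a\|^2\big)+\tau(K-|A|).$$
At $v_*^a=u^a[x_I^*]$, the inner products equal those in $\Psi(p)$. By maximality of $I$,
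$$G(v_*)\ge\Psi(p)+\epsilon E\ \ \text{ if }t'<D,\qquad G(v_*)\ge\Psi(p)\ \ \text{ if }t'=D.\tag{3}$$

Let $g^a$ be the gradient of $G$ at $v_*$ with respect to $v^a\in U^a_{t'}$. Its norm is at most $1+2\epsilon\le2$. Consider problem (1) with the signs $\chi^a$ of $x_I^*$, and with directions satisfying $\|\theta^a-\chi^ag^a\|\le\zeta$. Lemma 3 gives $\sum_iw_i(x_i^*)\le18KE/\tau^2=\omega/2$, so $x_I^*$ is feasible. The solution $x$ has $\sum_iw_i(x_i)\le\omega$, because each of at most $D$ costs is rounded by less than $\omega/(2D)$.

Lemma 3 also gives $\Delta(u^a,z^a)\le2E\le\omega$, so Lemma 4 applies to both $x$ and $x_I^*$. With $v^a=u^a[x]$ it gives
$$v^a-v_*^a=\chi^a\big(B^a(x)-B^a(x_I^*)\big)+R^a,\qquad\|R^a\|\le4\zeta,\qquad\|v^a-v_*^a\|\le6\omega.$$
Optimality in (1) says that $\sum_a\langle\theta^a,B^a(x)-B^a(x_I^*)\rangle\ge0$. Since $G$ is quadratic,
$$G(v)-G(v_*)\ge\sum_{a\in A}\Big(\langle g^a,v^a-v_*^a\rangle-\epsilon\|v^a-v_*^a\|^2\Big)\ge-K(4\omega\zeta+8\zeta+18\omega^2)\ge-18K\zeta.$$

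The algorithm lists $(p,x,x^*_{t'+1})$ if $t'<D$, and $(p,x)$ otherwise. Contraction never increases a norm, so components outside $A$ stay outside the live set. Hence the listed prefix has potential at least $G(v)$. Pruning may replace it by a prefix with the same key, which costs at most $2K\zeta$. The total cost is $20K\zeta=\epsilon E\le\epsilon$, and (3) finishes the proof. ∎

**Theorem 6.** *Let $f=\sum_{a\le K}f^a$, where each $f^a$ is an expansion of at most $n$ terms for a product kernel $k^a$, and $\sum_a\|f^a\|_{k^a}\le1$. Algorithm 1 returns $\hat x$ with $f(\hat x)\ge\max_{\mathcal X}f-6\epsilon$ in time*
$$\mathrm{poly}(D,m,n)\cdot(K/\epsilon)^{O(K/\epsilon^2)}.$$
*The polynomial and the constants do not depend on the kernels.*

Proof. By Lemma 2, the compressed sum $\hat f$ is uniformly within $\epsilon$ of $f$. The empty prefix has potential at least $\hat f(x^*)-\epsilon$. Repeated use of Lemma 5 gives $p\in\mathcal L_D$ with $\Psi(p)\ge\hat f(x^*)-2\epsilon$. The slices of $p$ are scalars with sum $\hat f(p)$, so $\hat f(p)\ge\Psi(p)-2K\tau\ge\hat f(x^*)-4\epsilon$. Hence $f(p)\ge f(x^*)-6\epsilon$.

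At each position there are at most $2^KO(\sqrt d/\zeta)^{Kd}$ keys, and at most as many choices of directions and signs. Since $\sqrt d/\zeta$ is polynomial in $K/\epsilon$, the time bound follows. ∎

A radial kernel has a continuum of components. Quadrature alone does not suffice, because its error is multiplied by $\|\alpha\|_1$, and then $K$ would grow with the data. Instead we use Theorem 6 to rewrite each component in terms of a few fixed scales.

**Lemma 7.** *There are $K=O(\log^2(1/\epsilon))$ scales $\lambda_1,\dots,\lambda_K$ with the following property. Given $\lambda\in[\epsilon^{2c},\epsilon^{-2c}]$ and an $n$-term expansion $h$ with $\|h\|_{k_\lambda}\le1$, we can find expansions $g^a$ for $k_{\lambda_a}$ such that*
$$\max_{\mathcal X}\Big|h-\sum_ag^a\Big|\le2\epsilon,\qquad\sum_a\|g^a\|_{k_{\lambda_a}}\le\sqrt{8K},$$
*in time $\mathrm{poly}(D,m,n)\,2^{\tilde O(1/\epsilon^2)}$.*

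Proof. Cover the range by $O(\log(1/\epsilon))$ intervals $[b,2b]$, and take $q$ Chebyshev nodes in each. Interpolating $\lambda\mapsto e^{-\lambda\rho}$ at the nodes of its interval has error at most
$$2(b/4)^q\rho^qe^{-b\rho}/q!\le2\cdot4^{-q}\qquad\text{for all }\rho\ge0.$$
This is at most $\epsilon^2/16$ for some $q=O(\log(1/\epsilon))$. The Lagrange polynomials at Chebyshev nodes are bounded by 2. Put $k'=\sum_ak_{\lambda_a}$, summing over all nodes. Viewing kernels as matrices on $\mathcal X$, we obtain
$$\beta^\top k_\lambda\beta\le2\beta^\top k'\beta+\epsilon^2\|\beta\|_1^2/16\qquad\text{for all }\beta\in\mathbb R^{\mathcal X}.\tag{4}$$

Now run a perceptron. Start from $\beta=0$, and maintain $g^a=(\epsilon/K)k_{\lambda_a}\beta$ and $g=\sum_ag^a$. Use Theorem 6 to maximize both $h-g$ and $g-h$ to additive error $\epsilon$. If it finds $x$ and a sign $\chi$ with $\chi(h-g)(x)\ge\epsilon$, add $\chi$ to $\beta_x$ and repeat. Otherwise $\max|h-g|\le2\epsilon$, and we stop.

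After $j$ updates put $b_j^2=\beta^\top k'\beta$. Since $k'(x,x)=K$, the values $\chi g(x)$ just before the updates sum to $\epsilon(b_j^2-jK)/(2K)$. By (4), the values $\chi h(x)$ sum to at most $\sqrt2b_j+j\epsilon/4$. The difference of these sums is at least $j\epsilon$, so
$$0\le\frac{j\epsilon}4\le\sqrt2\,b_j-\frac{\epsilon b_j^2}{2K}\le\frac K\epsilon.$$
Thus $j\le4K/\epsilon^2$, and $\sum_a\|g^a\|^2=(\epsilon b_j/K)^2\le8$ at all times. Each call has $K+1$ components of total norm at most $1+\sqrt{8K}$. After rescaling, it takes the stated time. ∎

**Theorem 8.** *Let $k$ be radial and satisfy Assumption 1. Given an expansion $f$ with $\|f\|_k\le1$, we can find $\hat x$ with $f(\hat x)\ge\max_{\mathcal X}f-O(\epsilon)$ in time $\mathrm{poly}(D,m,n,\|\alpha\|_1)\,2^{\tilde O(1/\epsilon^2)}$.*

Proof. Put $f_\lambda=\sum_j\alpha_jk_\lambda(x^j,\cdot)$. Then $f=\int f_\lambda\,d\nu$ and $\int\|f_\lambda\|_{k_\lambda}^2d\nu=\|f\|_k^2\le1$.

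Replace $\nu$ by the uniform law on its $M=\lceil(1+\|\alpha\|_1)^2/\epsilon^2\rceil$ midpoint quantiles. The distribution function changes by at most $1/(2M)$. So does the kernel, because $e^{-\lambda\rho}$ is monotone in $\lambda$ with values in $[0,1]$. Hence $f$ changes by at most $\epsilon$, and the mean of $\|f_\lambda\|^2$ is at most 2. The atoms outside $[\epsilon^{2c},\epsilon^{-2c}]$ have mass at most $2\epsilon^2$. By Cauchy–Schwarz, discarding them changes the function by at most $2\epsilon$.

Apply Lemma 7 to $f_\lambda/\|f_\lambda\|$ for each remaining nonzero $f_\lambda$, and add the results with weights $\|f_\lambda\|/M$. These weights sum to at most $\sqrt2$. We obtain a function uniformly within $6\epsilon$ of $f$, with $K$ components of total norm at most $4\sqrt K$. Theorem 6 maximizes it to error $\epsilon$. ∎

We turn to exploration and assume $\epsilon\le1/10$. For a finitely supported distribution $\pi$, put $\Sigma_\pi=\mathbb E_\pi\,\phi(x)\phi(x)^\top$. Call $N\ge1$ *sufficient* if some algorithm with $N$ evaluations has simple regret at most $\epsilon$, with probability at least 0.9, for every $\|f\|_k\le1$. That algorithm may be adaptive, may use unlimited computation and may query off the grid. The next proof is a standard two-point argument; see Ma and Scarlett [2026] for general lower bounds on kernel bandits.

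**Lemma 9.** *Suppose that $N$ is sufficient, or that all feature vectors lie within $\epsilon$ of an $N$-dimensional subspace. Put $N_1=(N+\epsilon^{-2})/\epsilon^2$. For every $\pi$, the eigenvalues $q_j$ of $\Sigma_\pi$ satisfy*
$$\sum_{j:\,q_j\le1/N_1}q_j\le10\epsilon^2.\tag{5}$$

Proof. We construct $0\preceq W\preceq\mathrm{Id}$ with $\operatorname{tr}W\le N+\epsilon^{-2}$ and $\phi(x)^\top W\phi(x)\ge1-9\epsilon^2$ for all $x$. In the second case, take the projection onto the subspace. In the first, run the algorithm on $f=0$ and set
$$S=\mathbb E_0\Big[\sum_{t\le N}\phi(x_t)\phi(x_t)^\top+\epsilon^{-2}\phi(\hat x)\phi(\hat x)^\top\Big],\qquad W=S(\mathrm{Id}+S)^{-1}.$$
Fix $x$. Put $v=\phi(x)^\top(\mathrm{Id}+S)^{-1}\phi(x)$ and $g=(\mathrm{Id}+S)^{-1}\phi(x)/\sqrt v$. Then $g(x)=\sqrt v$ and $g^\top(\mathrm{Id}+S)g=1$. Hence $\|g\|\le1$, $\mathbb E_0\sum_tg(x_t)^2\le1$ and $\mathbb E_0g(\hat x)^2\le\epsilon^2$.

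The runs on $0$ and $g$ therefore have Kullback–Leibler divergence at most $1/2$. Pinsker's and Markov's inequalities give $\mathbb P_g(g(\hat x)\ge2\epsilon)\le1/2+1/4<0.9$. This forces $\sqrt v<3\epsilon$, as required.

Finally, $1-9\epsilon^2\le\operatorname{tr}(W\Sigma_\pi)\le\sum_{q_j>1/N_1}q_j+\operatorname{tr}W/N_1$. Since $\sum_jq_j=1$, this gives (5). ∎

**Lemma 10.** *Suppose (5) holds for every $\pi$. In each case below we can construct and sample, in polynomial time, a distribution $\pi$ on $\mathcal X$ with*
$$\max_{x\in\mathcal X}\phi(x)^\top(\mathrm{Id}+T_0\Sigma_\pi)^{-1}\phi(x)=O(\epsilon^2).\tag{6}$$

*(i) The kernel is a product. Here $\log T_0=\log N_1+C\big(\sqrt{L\log N_1}+L+\log(1/\epsilon)\big)$, where $L=4\log(9mD)$ and $C$ is an absolute constant.*

*(ii) The grid and the kernel are invariant under permutations of the variables. Here $T_0=JN_1/\epsilon^2$, where $J=\binom{D+m-1}{D}$.*

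Proof. Both parts use the first-order conditions of optimal design [Kiefer, 1974].

(i) Fix $\gamma\in[0,1/2]$, and work in the span of the features of $\mathcal X_i$. The function $Z_i(\pi_i)=\operatorname{tr}\Sigma_{\pi_i}^{1-\gamma}$ is concave and lies in $[1,m]$. Its partial derivatives are $(1-\gamma)G_\xi$, where $G_\xi=\phi_i(\xi)^\top\Sigma_{\pi_i}^{-\gamma}\phi_i(\xi)$, and $\sum_\xi\pi_i(\xi)G_\xi=Z_i$.

Restrict to $\pi_i=(1-\iota)\pi'+\iota\cdot\text{uniform}$, with $\iota=1/(8D)$. A change of $h$ in each weight changes $\Sigma_{\pi_i}$ by a factor within $1\pm hm/\iota$ in the semidefinite order. Operator monotonicity and $G_\xi\le m^2/\iota$ then give the gradient a polynomial Lipschitz constant. So the Frank–Wolfe method reaches duality gap $\iota/4$ in polynomially many steps [Jaggi, 2013]. At that point
$$\max_\xi G_\xi\le Z_i/(1-\iota)+\iota\le(1+1/D)Z_i.$$
Take $\pi=\bigotimes_i\pi_i$. Since $(1+T_0q)^{-1}\le(T_0q)^{-\gamma}$, the left side of (6) is at most $e^{1+\Phi(\gamma,\pi)}$, where
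$$\Phi(\gamma,\pi)=\sum_i\log\operatorname{tr}\Sigma_{\pi_i}^{1-\gamma}-\gamma\log T_0.$$

We claim that $\min_\gamma\Phi(\gamma,\pi)\le\log(20\epsilon^2)$ for every product distribution $\pi$. The function $\Phi$ is continuous, convex in $\gamma$ and concave in $(\pi_1,\dots,\pi_D)$. By the claim and the minimax theorem, one $\gamma$ works for all product distributions. Rounding it down to a multiple of $1/\log T_0$ increases $\Phi$ by at most one. We try all these multiples and keep the design with the smallest $\Phi$, which gives (6).

To prove the claim, let $Y_i$ be independent, with $Y_i=-\log q$ for an eigenvalue $q$ of $\Sigma_{\pi_i}$ drawn with probability $q$. Put $Y=\sum_iY_i$, $y_0=\log N_1$ and $\Lambda(\gamma)=\log\mathbb Ee^{\gamma Y}$. Then $\Phi=\Lambda(\gamma)-\gamma\log T_0$, and (5) says $\mathbb P(Y\ge y_0)\le10\epsilon^2$.

Let $\mu$ and $V$ be the mean and variance of $Y$ under the law tilted by $e^{\gamma Y}$. Each of the at most $m$ outcomes $Y_i=y$ has tilted probability at most $e^{-y/2}$. Also $y^2e^{-y/2}\le1/(mD)$ for $y\ge L$. Hence $V\le L\mu+1$.

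At $\gamma=0$, Chebyshev's inequality and (5) give $\mu-\sqrt{2V}<y_0$. Increase $\gamma$ until equality holds or $\gamma=1/2$. In either case $\mu+\sqrt{2V}\le y_0+O(\sqrt{Ly_0}+L)$. So $\log T_0\ge\mu+\sqrt{2V}+4\log(1/\epsilon)$ when $C$ is large. If equality was reached, Chebyshev's inequality under the tilted law gives
$$10\epsilon^2\ge\mathbb P\big(|Y-\mu|\le\sqrt{2V}\big)\ge\tfrac12e^{\Lambda(\gamma)-\gamma(\mu+\sqrt{2V})}\ge\tfrac12e^{\Phi}.$$
Otherwise $\gamma=1/2$. Convexity gives $\Lambda(\gamma)\le\gamma\mu$, so $\Phi\le\log\epsilon^2$. This proves the claim.

(ii) Put $T_1=N_1/\epsilon^2$, and let $\pi^*$ maximize $\log\det(\mathrm{Id}+T_1\Sigma_\pi)$ over distributions on $\mathcal X$. By concavity we may take it permutation invariant. First-order optimality and (5) give
$$\max_x\phi(x)^\top(\mathrm{Id}+T_1\Sigma_{\pi^*})^{-1}\phi(x)=\sum_j\frac{q_j}{1+T_1q_j}\le10\epsilon^2+\frac{N_1}{T_1}=11\epsilon^2.$$
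We need not compute $\pi^*$. Let $\pi$ choose uniformly one of the at most $J$ histograms of coordinate values, and then a uniform point with that histogram. Then $\pi\ge\pi^*/J$ pointwise, so $T_0\Sigma_\pi\succeq T_1\Sigma_{\pi^*}$. ∎

**Theorem 11.** *Let $N$ be given as in Lemma 9, for example the minimax number of evaluations for simple regret $\epsilon$. There is an algorithm that, for every $\|f\|_k\le1$ and with probability at least 0.9, has simple regret $O(\epsilon)$ after $T$ evaluations and time $\mathrm{poly}(T,D,m)\,2^{\tilde O(1/\epsilon^2)}$. Here:*

*(i) for every product kernel, $T\le N^{2+\eta}(mD/\epsilon)^{O(1/\eta)}$ for all $\eta\in(0,1]$;*

*(ii) for radial kernels satisfying Assumption 1, with identical $\mathcal X_i$ and $\rho_i$, $T\le(NJ)^2\epsilon^{-O(1)}$.*

Proof. Draw $T=\lceil100T_0^2\rceil$ independent points from the design of Lemma 10, and observe $y_t=f(x_t)+\varepsilon_t$. Let $\hat\Sigma$ be the empirical version of $\Sigma_\pi$. Put $M=\mathrm{Id}+T_0\hat\Sigma$ and $\xi=(T_0/T)\sum_t\varepsilon_t\phi(x_t)$. The posterior mean with noise parameter $T/T_0$ is represented by
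$$\mu=M^{-1}(T_0\hat\Sigma F+\xi)=F+M^{-1}(\xi-F).$$
We have $\mathbb E\|\hat\Sigma-\Sigma_\pi\|_{\mathrm F}^2\le1/T$, $\mathbb E\|\xi\|^2=T_0^2/T$ and $\mathbb E\sum_ty_t^2\le2T$. By Markov's inequality, with probability at least 0.94,
$$T_0\|\hat\Sigma-\Sigma_\pi\|\le\tfrac12,\qquad\|\xi\|\le1,\qquad\textstyle\sum_ty_t^2\le200T.$$
On this event $\|\mu\|\le2$, the coefficients of $\mu$ have $\ell_1$ norm $O(T_0)$, and $M\succeq(\mathrm{Id}+T_0\Sigma_\pi)/2$. By (6),
$$|\mu(x)-f(x)|\le2\sqrt{\phi(x)^\top M^{-1}\phi(x)}=O(\epsilon)\qquad\text{for all }x\in\mathcal X.$$
Apply Theorem 6 or Theorem 8 to $\mu/2$. ∎

For the lower bound we assume randomized Gap-ETH [Dinur, 2016; Manurangsi and Raghavendra, 2017]. It states that, for some constant fraction, exponential time is needed to distinguish satisfiable 3-CNF formulas of linear size from those in which every assignment violates that fraction of the clauses. The linear-size reductions of Papadimitriou and Yannakakis [1991] give the consequence we use. For some $c_0>0$, no randomized $2^{o(n)}$-time algorithm finds a cut within $c_0n$ edges of the maximum in $n$-vertex graphs of bounded degree.

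**Theorem 12.** *Assume Gap-ETH. Fix any radial $\kappa$ computable in polynomial time, and let $k(x,y)=\kappa(\|x-y\|^2/D)$ on $[-1,1]^D$. No randomized algorithm maximizes every expansion with $\|f\|_k\le1$ to error $\epsilon$, with probability $2/3$, in time $2^{o(1/\epsilon^2)}$ times a polynomial in the input size and $\|\alpha\|_1$.*

Proof. Given a graph on $n$ vertices, put $D=Mn$ for a large constant integer $M$. Let $Q(x)=-\sum_{i\sim j}x_ix_j$, summed over edges, which involves only the first $n$ variables. At a corner, $Q$ is twice the size of the cut minus the number of edges. Since $Q$ is multilinear, any point can be rounded to a corner without decreasing $Q$.

Let $y$ be a uniform corner and put $f_0=(D^2/4)\,\mathbb E\,Q(y)k(y,\cdot)$. On the corners, the $\binom D2$ functions $y_iy_j$ are orthonormal eigenfunctions of $k$ with a common eigenvalue. The trace is one, so that eigenvalue is at most $1/\binom D2$. Hence $\|f_0\|_k=O(D\sqrt n)$.

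With $r(x)=1+\|x\|^2/D$, we have
$$\mathbb E\,y_iy_jk_\lambda(y,x)=e^{-\lambda r(x)}\sinh\frac{2\lambda x_i}D\,\sinh\frac{2\lambda x_j}D\prod_{l\ne i,j}\cosh\frac{2\lambda x_l}D.$$
For $\lambda\le\log^2D$, this equals $(1+o(1))\,4\lambda^2e^{-\lambda r(x)}x_ix_j/D^2$. For larger $\lambda$, its absolute value is at most $((1+e^{-\lambda/D})/2)^D\le e^{-\Omega(\log^2D)}$, because each $|x_l-y_l|$ is at least one with probability at least $1/2$. Therefore, uniformly in $x$,
$$f_0(x)=\kappa''(r(x))\,Q(x)+o(n).\tag{7}$$
Replace the expectation by an average over $D^4$ random corners. With probability 0.99 this changes $f_0$ by $O(\sqrt n)$ in RKHS norm. We get an expansion of polynomial size and coefficient norm that still satisfies (7) and the norm bound.

The function $\kappa''$ is positive, continuous and decreasing on $[1,2]$. Let $Q^*=\max Q$, so $0\le Q^*=O(n)$. Setting the last $D-n$ variables to zero shows that $\max f_0\ge\kappa''(1+1/M)Q^*-o(n)$. Also $f_0(x)\le\kappa''(1)\max(Q(x),0)+o(n)$ for every $x$.

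Choose $M$ large and $c_1>0$ small. If $\hat x$ is within $c_1n$ of the maximum of $f_0$, then the better of $\hat x$ and $0$ rounds to a cut within $c_0n$ edges of optimal. After normalizing $f_0$, this accuracy is $\epsilon=\Theta(n^{-1/2})$. The supposed algorithm would thus run in time $2^{o(n)}$. ∎

### Discussion

Take $\epsilon=d^{-1/2}$ in Theorem 11 and repeat the recommendation after the first $T$ rounds. With probability at least 0.9, the cumulative regret at every horizon $H$ satisfies
$$R_H\le2T+O(H/\sqrt d).$$
As in Li *et al.* [2017], there is a statistical term and a gap, and the search cost is exponential in $d$ up to logarithms. The gap no longer contains $D$. It is measured relative to the RKHS norm, which is a different assumption from their Lipschitz bound under a prior.

Theorem 12 also applies to black-box algorithms, since the reduction can simulate their evaluations. The obstacle is computational. For the squared exponential kernel in that theorem, Taylor expansion puts all features within $\epsilon$ of a subspace of dimension $D^{O(\log(1/\epsilon))}$. By Theorem 11, $2^{O(\log^2n)}$ evaluations suffice on the hard instances, while time $2^{o(n)}$ does not.

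Some condition on the kernel is needed. On $\{\pm1\}^n$, the function $Q$ divided by the number of edges is a sum of $K=O(n)$ product components of total norm one. Under Gap-ETH, exponential dependence on $K$ in Theorem 6 is therefore unavoidable even at constant $\epsilon$.

## 4 Applications

### 4.1 Matérn Kernels on the Cube

Fix $\epsilon$, and consider a Matérn kernel on $[0,1]^D$ with a common lengthscale $\ell$.

Suppose first that $\ell$ is of order $\sqrt D$. Then $m$ is bounded, so $J$ is polynomial in $D$. Truncating $\nu$ and Taylor expanding the features of $k_\lambda$ approximates $\phi(x)$ by a polynomial in $x$ of bounded degree. Lemma 9 therefore applies with $N$ polynomial in $D$. Theorem 11 gives *global* simple regret $O(\epsilon)$ with polynomially many evaluations and polynomial time, although all variables may matter and interact.

If $\ell$ is fixed, then $J=\exp(O(\sqrt D\log D))$, while every sufficient $N$ is exponential in $D$. To see the latter, apply (5) to the uniform law on the corners. For some $c>0$ and large $D$, at least half of the spectral mass lies on monomials of degree $j\in[cD,3D/4]$, and each has eigenvalue at most $1/\binom Dj$. Thus $J=N^{o(1)}$, and the total time is again polynomial in the minimax number of evaluations.

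### 4.2 The Closest Product State

**Corollary 13.** *Let $F$ be a unit-norm matrix product state of bond dimension $n$ on $D$ sites of fixed dimension. A product state whose overlap with $F$ is within $O(\epsilon)$ of the largest possible, in absolute value, can be found in time $\mathrm{poly}(D,n)\,(1/\epsilon)^{O(1/\epsilon^2)}$.*

Proof. Let $K=1$, and let $\mathcal X_i$ be an $(\epsilon/D)$-net of the complex unit sphere. Lemmas 2–4 hold over $\mathbb C$, with adjoints in place of transposes, $|k_i|^2$ in place of $k_i^2$, and phases in place of signs. Drop the sign constraint from (1) and take the real part of its objective. Use the absolute value of the inner product in $\Psi$, and return the point with the largest $|f|$.

The potential is now invariant under phases. In Lemma 5, compare $v_*=\chi(x_I^*)u[x_I^*]$ with $v=\chi(x)u[x]$. Multiply $y$ by the phase that makes $\langle Mv_*,y\rangle$ nonnegative, take real parts in $G$, and choose $\theta$ within $\zeta$ of its gradient. Then (3) holds, the new potential is at least $G(v)$, and the remaining estimates are unchanged. ∎

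For product states, this removes $D$ from the base of the $(D/\epsilon)^{O(1/\epsilon^2)}$ bound in Theorem C.13 of Cedillo Vayson de Pradenne and Cotler [2026].

## 5 Conclusion and Future Work

A search budget exponential in $d$ buys a regret gap of order $d^{-1/2}$, up to logarithms, in any ambient dimension. This holds for all product kernels and the standard radial kernels, and under Gap-ETH no radial kernel allows a better rate at all lengthscales.

The constants in Algorithm 1 are large, and we make no claim about practical speed. The method maximizes posterior means and explores through a separate design; it does not maximize upper confidence bounds. It remains open whether adaptive sampling can reduce $N^{2+\eta}$ to nearly $N$, and whether Theorem 11(ii) extends to unequal lengthscales or holds without the factor $J$.
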